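# The Dimension of Exact Feature Maps That Are Continuous in the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel function can be replaced by $N$ explicit features, built from the $N$ training points, that reproduce it whenever one of its arguments is a training point. These features may change abruptly when the training points move slightly. In this paper, we ask how many features are needed if the exact map must also be continuous in the training data. On $\mathbb R^d$ with $d\ge2$, the answer is governed by the smoothness of the kernel. For the Laplacian kernel it is $N$. For the Gaussian kernel it is exactly $\binom{N+d-1}{d}$, and we give an explicit optimal map. For radial kernels of finite smoothness $r$, such as Matérn kernels, it is $(1+O_r(1/d))\lfloor N/(r+1)\rfloor\binom{d+r}{r}$, uniformly in $N>r$. Finally, we find the exact value at $N=r+2$, where a topological obstruction makes it depend on the parity of $r$.

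## 1. Introduction

A kernel function is an inner product $k(x,z)=\langle\psi(x),\psi(z)\rangle$ in a Hilbert space $H$, usually of infinite dimension. Explicit finite-dimensional features allow ordinary linear algorithms to use this inner product. Given training data $S=(x_1,\dots,x_N)$ with kernel matrix $K$, Ghiasi-Shirazi and Qaraei [1] consider the mapping

$$\phi_S(z)=K^{-1/2}\,[k(x_1,z),\dots,k(x_N,z)]^T.\tag{1}$$

They observe that it reproduces $k(x_n,z)$ for every training point $x_n$ and every input $z$, and they feed the resulting vectors to PCA and t-SNE. The mapping is also known as the whitened empirical kernel map [2], and it is the Nyström map [3] with all training points as landmarks.

When the feature vectors are themselves used as data, a small change in $S$ should cause a small change in them. This can fail. For $k(x,z)=e^{-\|x-z\|^2/2}$, a unit vector $u$ and $S=(\epsilon u,-\epsilon u)$, diagonalizing $K$ gives

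$$\lim_{\epsilon\downarrow0}\phi_S(z)=\tfrac1{\sqrt2}\,e^{-\|z\|^2/2}\,[\,1+u^Tz,\ 1-u^Tz\,]^T .$$

Even the length of this vector depends on the direction between two almost identical training points. Adding a multiple of the identity to $K$ removes the jump but destroys exactness.

The effect of colliding points on particular methods is well known. Bauer et al. [4] describe spikes in sparse Gaussian process objectives at duplicate inducing points. Schaback [5] shows that interpolation by analytic radial kernels tends to Hermite–Birkhoff interpolation as the nodes coalesce.

Kergin interpolation [6, 7] is a polynomial scheme that stays continuous through collisions. Gass and Stecconi [8] and Ancona and Letendre [9] use it to study zeros of Gaussian fields. The latter is the closest work to ours. It explains why the space of $N$ point evaluations has no continuous extension to colliding configurations, and repairs this by enlarging the configuration space.

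In this article, we enlarge the feature space instead and determine the cost. We call $\Phi:(\mathbb R^d)^N\times\mathbb R^d\to\mathbb R^D$ *exact* if

$$\langle\Phi(S,x_n),\Phi(S,z)\rangle=k(x_n,z)\qquad\text{for all }S,\ n,\ z.$$

Let $D_k(N)$ be the least $D$ for which a continuous exact mapping exists. Equivalently, one may allow only distinct training points and require uniform continuity on bounded sets. No particular form is imposed on $\Phi$. To our knowledge, this quantity has not been studied before.

Several of our tools have earlier sources. The use of Kergin interpolation at collisions follows [6–9]. Lemma 3 is related to the use of Glaeser refinement for continuous solutions of linear equations [10]. The last step of Theorem 3 is a general-position argument of Forster–Swan type [11]. Topological dimension bounds are classical for regular embeddings [12], which are independent of the data and involve no kernel.

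Section 2 gives a general lower bound. Section 3 attains it for Gaussian and polynomial kernels, and Section 4 treats kernels of finite smoothness. The classical facts that we use are stated in Appendix A.

## 2. The features that every continuous exact mapping must contain

Throughout, $d\ge2$. By a *radial kernel* we mean

$$k(x,z)=\int e^{i\omega^T(x-z)}\rho(\omega)\,d\omega,$$

where $\rho\ge0$ is rotation invariant and $0<\int\rho<\infty$. Its *smoothness* $r\in\{0,1,\dots,\infty\}$ is the supremum of the integers $j$ with $\int\|\omega\|^{2j}\rho<\infty$. The Laplacian kernel $e^{-\|x-z\|}$ has $r=0$, the Matérn kernel with parameter $\nu$ has $r=\lceil\nu\rceil-1$, and the Gaussian kernel has $r=\infty$.

We take $\psi(x)=e^{i\omega^Tx}$ and let $H$ be the closed real span of these functions in $L^2(\rho)$. By dominated convergence, $\psi:\mathbb R^d\to H$ is of class $C^r$ and $k$ is of class $C^{2r}$. The functions $(i\omega)^\alpha e^{i\omega^Ty}$, for distinct pairs $(\alpha,y)$, are analytic and linearly independent. They are therefore independent on every set of positive measure.

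For the polynomial kernel $(1+x^Tz)^p$, we take $\psi$ to be the usual vector of weighted monomials and set $r=\infty$. In both cases, $v\in H$ is determined by the function $\hat v(z)=\langle v,\psi(z)\rangle$.

A *class* of $S$ is a maximal set of indices whose points coincide. Write $n_y$ for the number of times $y$ occurs in $S$, and define

$$V_S=\operatorname{span}\{\psi(x_n)\},\qquad W_S=\operatorname{span}\{\partial^\alpha\psi(y):y\in S,\ |\alpha|\le\min(n_y-1,r)\}.$$

For a radial kernel,

$$\dim W_S=\sum_{y}\binom{d+\min(n_y-1,r)}{d}.\tag{2}$$

If $\Phi$ is exact and $v=\sum c_n\psi(x_n)\in V_S$, then $w=\sum c_n\Phi(S,x_n)$ satisfies

$$\|w\|=\|v\|,\qquad\langle w,\Phi(S,\cdot)\rangle=\hat v.\tag{3}$$

**Lemma 1.** *If $\Phi$ is continuous and exact, then for every $v\in W_S$ the function $\hat v$ is a linear combination of the coordinates of $\Phi(S,\cdot)$. Hence $D_k(N)\ge\max_S\dim W_S$.*

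*Proof.* The directional derivatives $v=\partial_u^j\psi(y)$ with $j\le\min(n_y-1,r)$ span $W_S$, so it suffices to treat these. Form $S_\epsilon$ by moving $j+1$ copies of $y$ to $y,y+\epsilon u,\dots,y+j\epsilon u$. The $j$-th difference quotient $v_\epsilon$ of $\psi$ at these points lies in $V_{S_\epsilon}$ and tends to $v$.

The vectors $w_\epsilon$ given by (3) are bounded, so a subsequence converges to some $w$. Continuity of $\Phi$ gives $\langle w,\Phi(S,\cdot)\rangle=\hat v$. ∎

The failure of continuity below this dimension cannot be made small. Let $v_1,\dots,v_n$ be a basis of $W_S$ consisting of normalized directional derivatives, and choose $z_1,\dots,z_n$ so that $A=[\hat v_a(z_i)]$ is invertible. Arbitrarily near $S$ there are training sets $S_a$ of distinct points such that $V_{S_a}$ contains a unit vector arbitrarily near $v_a$. Let $w_a$ correspond to that vector under (3).

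If $D<n$, the matrix $[\langle w_a,\Phi(S_1,z_i)\rangle]$ is singular, whereas $[\langle w_a,\Phi(S_a,z_i)\rangle]$ is arbitrarily near $A$. Thus $\|\Phi(S_a,z_i)-\Phi(S_1,z_i)\|\ge\sigma_{\min}(A)/(2n)$ for some $a,i$. This bound holds for every exact $\Phi$ with $D<n$.

## 3. An explicit optimal mapping for Gaussian and polynomial kernels

For a tuple $Y=(y_1,\dots,y_n)$ and a multi-index with $|\alpha|=j<n$, let $[Y]_\alpha f$ be the mean of $\partial^\alpha f(t_1y_1+\dots+t_{j+1}y_{j+1})$ over the simplex $t_i\ge0$, $\sum t_i=1$. We call these means the *Kergin data* of $f$ at $Y$.

**Theorem 1.** *Let $k$ be radial with $N-1\le r$, or polynomial with $N-1\le p$. Put $g_\alpha=[S]_\alpha\psi$ for $|\alpha|<N$, and let $G_S$ be the Gram matrix of these vectors. Then*

$$\Phi(S,z)=G_S^{-1/2}\,\big([S]_\alpha k(\cdot,z)\big)_{|\alpha|<N}$$

*is continuous and exact, and*

$$D_k(N)=\binom{N+d-1}{d}.$$

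*For the polynomial kernel with $N>p$, we have $D_k(N)=\binom{p+d}{d}$.*

*Proof.* We first show that the $g_\alpha$ are independent for every $S$. In the radial case, $g_\alpha$ is an analytic function of the form $(i\omega)^\alpha(1+O(\|\omega\|))$. The lowest-order terms of a nontrivial combination cannot cancel. In the polynomial case, $[S]_\alpha x^\beta$ vanishes for $|\beta|\le|\alpha|$ unless $\beta=\alpha$, when it equals $\alpha!$. The coordinates of the $g_\alpha$ therefore contain an invertible triangular matrix.

It follows that $G_S$ is invertible and $\Phi$ is continuous. Moreover, $\langle\Phi(S,x),\Phi(S,z)\rangle=\langle P\psi(x),\psi(z)\rangle$, where $P$ projects onto the span of the $g_\alpha$. By (A1), this span contains every $\psi(x_n)$, so $\Phi$ is exact.

At $S=(0,\dots,0)$, the $g_\alpha$ form a basis of $W_S$, and Lemma 1 gives the matching lower bound. For the polynomial kernel with $N>p$, this $W_S$ is all of $H$, and $\psi$ itself attains the bound. ∎

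For images with $d=784$ pixels, the Gaussian kernel needs $308{,}505$ features for just three training points. The kernel $k_2$ used on MNIST in [1] is, up to scaling and an affine change of inputs, the polynomial kernel of degree nine. Ten training points already force its entire feature space, of dimension $\binom{793}{9}>3\cdot10^{20}$.

## 4. Continuous exact mappings for kernels of finite smoothness

In this section, $k$ is radial with $r<\infty$, and $b=\binom{d+r}{r}$.

### 4.1 Obtaining a feature mapping from continuous spanning vectors

**Lemma 2.** *If $S_j\to S$ and $v_j\in W_{S_j}$ is bounded, then a subsequence of $v_j$ converges weakly to an element of $W_S$.*

*Proof.* For a class $I$ of $S$, let $y_I$ be its point and let $S_{j,I}$ be the subtuple of $S_j$ indexed by $I$. For large $j$, every class of $S_j$ lies in a class of $S$. Applying (A1) to $x\mapsto e^{i\omega^Tx}$ gives

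$$v_j(\omega)=\sum_I\sum_{|\alpha|<|I|}c_{j,I,\alpha}\,[S_{j,I}]_\alpha e^{i\omega^T(\cdot)}$$

with real coefficients independent of $\omega$. The Kergin data on the right converge locally uniformly in $\omega$ to $(i\omega)^\alpha e^{i\omega^Ty_I}$. These limits are independent in $L^2(\rho)$ restricted to a ball of positive mass, so the coefficients are bounded.

A subsequence of $v_j$ therefore converges pointwise to

$$v(\omega)=\sum_IP_I(i\omega)e^{i\omega^Ty_I},\qquad\deg P_I<|I|.$$

Since $v_j$ is bounded in $L^2(\rho)$, we have $v\in L^2(\rho)$ and the convergence is also weak.

If $v\ne0$, let $s$ be the largest degree of the $P_I$, and let $P_{I,s}$ be their homogeneous parts of that degree. As $R\to\infty$,

$$R^{-2s}\int_{\|u\|=1}|v(Ru)|^2du\ \longrightarrow\ \sum_I\int_{\|u\|=1}P_{I,s}(u)^2du>0.$$

The cross terms vanish by the Riemann–Lebesgue lemma, because for $d\ge2$ the projection of spherical measure onto a line has a density. As $\rho$ is rotation invariant, $\int\|\omega\|^{2s}\rho<\infty$. Thus $s\le r$ and $v\in W_S$. ∎

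**Lemma 3.** *Suppose that $g_1,\dots,g_D:(\mathbb R^d)^N\to H$ are continuous and that their span $R_S$ contains $W_S$ for every $S$. Then $D_k(N)\le D$.*

*Proof.* Let $T_Sv=(\langle g_a(S),v\rangle)_{a\le D}$, so that $R_S$ is the range of $T_S^*$. Let $P_S$ be the orthogonal projection onto $W_S$. The sets

$$F(S,z)=\{h\in R_S:\psi(z)-h\perp W_S\}$$

are closed and convex, and they contain $P_S\psi(z)$.

We check that $F$ is lower semicontinuous. Given $h=T_S^*c\in F(S,z)$ and $(S_j,z_j)\to(S,z)$, put

$$h_j=T_{S_j}^*c+P_{S_j}\big(\psi(z_j)-T_{S_j}^*c\big)\in F(S_j,z_j).$$

The vector $\xi=\psi(z)-h$ is orthogonal to $W_S$, so Lemma 2 gives $\|P_{S_j}\xi\|^2=\langle P_{S_j}\xi,\xi\rangle\to0$. Hence $h_j\to h$.

By Michael's theorem (A2), there is a continuous selection $h(S,z)\in F(S,z)$ that equals $\psi(z)$ on the closed set where $z$ is a training point. Put $G_S=T_ST_S^*$ and $U_S=(G_S^+)^{1/2}T_S$, where $+$ denotes the pseudoinverse. Define

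$$\Phi(S,z)=U_Sh(S,z).$$

The contraction $U_S$ is isometric on $R_S$. Therefore

$$\langle\Phi(S,x_n),\Phi(S,z)\rangle=\langle\psi(x_n),h(S,z)\rangle=k(x_n,z).$$

To prove continuity at $(S,z)$, write $h(S,z)=T_S^*c$. As $(S',z')\to(S,z)$,

$$\Phi(S',z')=G_{S'}^{1/2}c+U_{S'}\big(h(S',z')-T_{S'}^*c\big)\longrightarrow G_S^{1/2}c=\Phi(S,z).\qquad∎$$

**Theorem 2.** *Let $N\ge2$. If $r=0$, the mapping (1), read with a pseudoinverse, is continuous and $D_k(N)=N$. If $r\ge1$, no exact mapping into $\mathbb R^N$ is continuous.*

*Proof.* If $r=0$, then $W_S=V_S$, and we may take $g_n=\psi(x_n)$ in Lemma 3. Now $G_S=K$ and $T_Sh(S,z)=T_S\psi(z)$, so the resulting mapping is (1). Lemma 1 gives $D_k(N)\ge N$.

If $r\ge1$, a training set with exactly one coincident pair has $\dim W_S=N+d-1>N$. ∎

### 4.2 The asymptotically optimal dimension

At most $\lfloor N/(r+1)\rfloor$ locations contribute derivatives of order $r$ to $W_S$. We show that these locations can be followed continuously at little extra cost.

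**Theorem 3.** *Let $r\ge1$, $N>r$ and $q=\lfloor N/(r+1)\rfloor$. Then*

$$qb\ \le\ D_k(N)\ \le\ q\binom{d+r-1}{r}+N\binom{d+r-1}{r-1}+4N\ \le\ \Big(1+\frac{2(r+1)(r+4)}{d+r}\Big)qb.$$

*Proof.* The lower bound follows from Lemma 1 and (2), using $q$ classes of size $r+1$. The last inequality follows from $N\le2(r+1)q$, $b\ge d+r$ and $\binom{d+r-1}{r-1}=rb/(d+r)$.

For the upper bound we use Lemma 3. The vectors $\partial^\alpha\psi(x_n)$ with $|\alpha|<r$ account for the middle term. Let $f_1,\dots,f_c$, where $c=\binom{d+r-1}{r}$, be the derivatives of $\psi$ of order $r$, and put $m=r+1$. It remains to find $qc+4N$ continuous vectors whose span contains every $f_a(y)$ with $n_y\ge m$.

*Step 1: clusters.* For a nonempty index set $I$, let

$$\delta_I=\max_{i,j\in I}\|x_i-x_j\|,\qquad\gamma_I=\min_{i\in I,\ j\notin I}\|x_i-x_j\|.$$

For the full index set, put $\gamma_I=2\delta_I+1$. Call $I$ a *$\theta$-cluster* if $\gamma_I>\theta\delta_I$, and a *cluster* if it is a $1$-cluster. Each class is a $\theta$-cluster for every $\theta$, and each cluster is a union of classes.

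Two clusters are nested or disjoint. Otherwise, indices $i\in I\cap J$, $j\in I\setminus J$ and $l\in J\setminus I$ would satisfy both $\|x_i-x_j\|<\|x_i-x_l\|$ and the reverse inequality. In particular, there are at most $2N-1$ clusters.

For each cluster $I$, we define recursively a probability vector $\mu_I\in\mathbb R^N$ supported on $I$. If $\delta_I=0$, it is uniform on $I$. Otherwise,

$$\mu_I=\int_1^2\mu_{J(I,\theta)}\,d\theta,\tag{4}$$

where $J(I,\theta)$ is a $\theta$-cluster of largest cardinality properly contained in $I$. Ties are broken by a fixed order on index sets.

*Step 2: continuity.* Let $F_1(S),\dots,F_N(S)$ be continuous vectors with $F_n=F_{n'}$ whenever $x_n=x_{n'}$. We claim that $\sum_n\mu_{I,n}F_n$ is continuous on the open set where $I$ is a cluster.

We use induction on $|I|$. At a training set $S$ with $\delta_I=0$, all $F_n$ with $n\in I$ have the same limit, and the claim follows. Suppose that $\delta_I>0$ at $S$. For all but finitely many $\theta$, every $J\subsetneq I$ satisfies one of the following:

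- $\gamma_J\ne\theta\delta_J$. Whether $J$ is a $\theta$-cluster then does not change near $S$.
- $\gamma_J=\delta_J=0$. Then $J$ is a proper subset of a class of $S$. That class is properly contained in $I$ and remains a $\theta$-cluster near $S$, so $J$ is not selected.

For these $\theta$, the set $J(I,\theta)$ is constant near $S$. The induction hypothesis and dominated convergence in (4) prove the claim.

*Step 3: rank.* Let $\mathcal T$ be the family of $2$-clusters with at least $m$ elements. We claim that the $\mu_I$ with $I\in\mathcal T$ span at most $q$ dimensions.

The *children* of $I\in\mathcal T$ are the maximal members of $\mathcal T$ properly contained in it. An index of $I$ is *private* if it lies in no child. Different members have disjoint sets of private indices, so at most $q$ members have $m$ or more. By induction on size, it suffices to show that for any other $I$, the vector $\mu_I$ lies in the span of the vectors of its children.

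Such an $I$ has a child. We prove the stronger statement that $\mu_J$ lies in this span for every cluster $J\subseteq I$ containing a child $M$ of $I$, by induction on $|J|$. This is clear if $J=M$.

Otherwise $\delta_J>0$. Fix $\theta\in[1,2]$ and let $J'=J(J,\theta)$. Since $|J'|\ge|M|\ge m$, the set $J'$ meets some child $M'$ of $I$. The inclusion $J\subseteq M'$ would contradict the maximality of $M$, so $M'\subsetneq J$. Hence $|J'|\ge|M'|$, and therefore $J'\supseteq M'$. The induction hypothesis applies to $J'$, and (4) completes the step.

*Step 4: compression.* Put $\tau_I=(\gamma_I-2\delta_I)_+$, and define vectors indexed by all nonempty index sets $J$:

$$\sigma_n=\big((\gamma_J-\delta_J)_+\,\mathbf 1_{n\in J}\big)_J.$$

These vectors agree within each class. Vectors from different classes are independent, as the coordinates indexed by the classes show. Define linear maps $\Gamma_S$ and $\Lambda_S$ whose columns, indexed by the pairs $(I,a)$ with $|I|\ge m$ and $a\le c$, are respectively

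$$\tau_I\sum_n\mu_{I,n}f_a(x_n)\qquad\text{and}\qquad\tau_I\sum_n\mu_{I,n}\,\sigma_n\otimes e_a .$$

Here $e_a$ is the standard basis of $\mathbb R^c$, and a column is zero when $\tau_I=0$.

Both maps are continuous by Step 2 and the local boundedness of the sums. The range of $\Gamma_S$ contains every required $f_a(y)$. The independence just noted gives $\ker\Lambda_S\subseteq\ker\Gamma_S$, and Step 3 gives $\operatorname{rank}\Lambda_S\le qc$.

For a fixed family of clusters, $\Lambda_S$ depends only on the at most $4N-2$ numbers $\gamma_J,\delta_J$ of those clusters. The dependence is semialgebraic, because the integrand in (4) is a step function with breakpoints among the ratios $\gamma_J/\delta_J$. Thus $Z=\bigcup_S\operatorname{range}\Lambda_S$ is semialgebraic, of dimension less than $D'=qc+4N$.

For a linear map $Q$ into $\mathbb R^{D'}$ and $v\ne0$, the equation $Qv=0$ imposes $D'$ independent conditions on $Q$. By (A3), some $Q$ annihilates no nonzero vector of $Z$. Then $\ker Q\Lambda_S\subseteq\ker\Gamma_S$ for every $S$. Consequently, the $D'$ continuous columns of $\Gamma_S(Q\Lambda_S)^T$ span the range of $\Gamma_S$. ∎

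For example, for the Matérn-$3/2$ kernel with $d=784$ and even $N$, the optimal dimension lies between $392.5N$ and $397N$.

### 4.3 A parity obstruction at $N=r+2$

Theorem 1 gives $D_k(r+1)=b$. Counting dimensions with (2) suggests that one more training point should cost one more feature. This is true only for odd $r$, apart from the case $r=0$.

**Theorem 4.** *Let $r\ge1$. Then $D_k(r+2)=b+e$, where $e=1$ for odd $r$ and $e=\min(r+1,d)$ for even $r$.*

*Proof of the lower bound.* Put $N=r+2$. Classes of sizes $r+1$ and $1$ give $D_k(N)\ge b+1$. Now let $r$ be even, and let $\Phi$ be continuous and exact. Write $0$ for the training set $(0,\dots,0)$. By Lemma 1, there is a $b$-dimensional subspace $E\subseteq\mathbb R^D$ that $w\mapsto\langle w,\Phi(0,\cdot)\rangle$ maps isomorphically onto $\{\hat v:v\in W_0\}$.

Let $\Sigma=\{t\in\mathbb R^N:\sum t_n=0,\ \|t\|=1\}$, a sphere of dimension $r$. For $\epsilon>0$, $t\in\Sigma$ and a unit vector $u\in\mathbb R^d$, put $S=(\epsilon t_nu)_n$. Let $v_{t,u}$ be the divided difference of $s\mapsto\psi(su)$ at $\epsilon t_1,\dots,\epsilon t_N$.

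The nodes are not all equal, so $v_{t,u}$ is locally a difference quotient of two divided differences of order $r$. It is therefore continuous in $(t,u)$, with norm at most some $M_\epsilon$. Define

$$C(t,u)=\{w\in\mathbb R^D:\|w\|\le M_\epsilon,\ \langle w,\Phi(S,\cdot)\rangle=\hat v_{t,u}\}.$$

These sets are compact and convex, and $C$ has a closed graph. They are nonempty for distinct nodes by (3), hence for all nodes by compactness. Replacing $(t,u)$ by $(-t,-u)$ preserves $S$ and multiplies $v_{t,u}$ by $(-1)^{r+1}$. Thus $C(-t,-u)=-C(t,u)$.

For small $\epsilon$, no $C(t,u)$ meets $E$. Suppose instead that there are vectors $w_j$ in such intersections, with $\epsilon_j\to0$ and $u_j\to u$. Since $k$ is of class $C^{r+1}$, for every $z$ we have

$$\langle w_j,\Phi(S_j,z)\rangle\longrightarrow\frac1{(r+1)!}\int(i\omega^Tu)^{r+1}e^{-i\omega^Tz}\rho(\omega)\,d\omega .$$

Choose $z_1,\dots,z_b$ so that $w\mapsto(\langle w,\Phi(0,z_i)\rangle)_i$ is invertible on $E$. The corresponding maps at $S_j$ have bounded inverses for large $j$, so $w_j$ is bounded. Passing to a subsequence shows that the displayed limit is $\hat v$ for some $v\in W_0$. By Fourier uniqueness, $(i\omega^Tu)^{r+1}$ then agrees on a set of positive measure with a polynomial of degree at most $r$, which is impossible.

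Fix such a small $\epsilon$. For each $(t,u)$, some $\eta\in E^\perp$ has positive inner product with all of $C(t,u)$, and the same $\eta$ works nearby. A partition of unity gives a continuous choice $\eta(t,u)$. The map $\eta(t,u)-\eta(-t,-u)$ is odd and still has positive inner product with $C(t,u)$, so it never vanishes.

Restrict this map to a sphere of dimension $e-1$ embedded diagonally in the product of the two spheres. The Borsuk–Ulam theorem (A4) gives $D-b\ge e$.

*Proof of the upper bound.* First consider the compact set $\mathcal S$ of training sets with $x_1=0$ and $\sum\|x_n\|^2=1$. Their classes have at most $r+1$ elements. Choose homogeneous polynomials $\pi_1,\dots,\pi_e$ of degree $r+1$ as follows:

- For odd $r$, take $\|y\|^{r+1}$.
- For even $r$, take the smaller of the families $\{y_j^{r+1}\}_{j\le d}$ and $\{(x_n^Ty)^{r+1}\}_{2\le n\le N}$.

If $S\in\mathcal S$ lies on the line through a unit vector $u$, then some $\pi_j(u)\ne0$.

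We claim that the $\pi_j$ and the polynomials of degree at most $r$ together match arbitrary Hermite data at $S$. Let $\ell\ne0$ be a linear combination of Hermite data that vanishes on polynomials of degree at most $r$. We must show that some $\ell(\pi_j)\ne0$.

If an affine function $L$ vanishes at two distinct training points, then $f\mapsto\ell(Lf)$ is a combination of Hermite data at $r$ nodes, counted with multiplicity. It vanishes on polynomials of degree less than $r$, so it is zero by (A1). Three noncollinear training points would give barycentric coordinates of this kind with $L_1+L_2+L_3=1$, forcing $\ell=0$.

Hence $S$ lies on a line $\mathbb Ru$, and $\ell$ annihilates all polynomials vanishing on that line. It follows that $\ell(\pi)=\pi(u)\,\ell((u^Ty)^{r+1})$ for every homogeneous $\pi$ of degree $r+1$. The last factor is nonzero, since otherwise (A1) gives $\ell=0$. This proves the claim.

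Near any $S_0\in\mathcal S$, consider the Kergin data of the subtuples of $S$ indexed by the classes of $S_0$. They determine the Hermite data at $S$, and at $S_0$ they equal them. By the claim, the linear map from the coefficients of our polynomials to these data is surjective at $S_0$. It therefore has a continuous right inverse nearby. A partition of unity now gives linear functionals such that, for every $S\in\mathcal S$,

$$\sum_{|\alpha|\le r}\lambda_{S,\alpha}(f)\,y^\alpha+\sum_{j\le e}\lambda_{S,j}(f)\,\pi_j(y)$$

has the same Hermite data at $S$ as $f$. Each functional is a finite combination of Kergin data of order at most $r$, with continuous coefficients. The functionals thus apply to $H$-valued $f$ and are uniformly bounded in the $C^r$ norm on the unit ball.

Write a training set whose points are not all equal as $S=x_1+\epsilon S'$, with $\epsilon>0$ and $S'\in\mathcal S$. Let $f_S(y)$ be $\psi(x_1+\epsilon y)$ minus its Taylor polynomial of degree $r$ at $y=0$. Define

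$$g_\alpha(S)=\frac{\partial^\alpha\psi(x_1)}{\alpha!}+\epsilon^{-|\alpha|}\lambda_{S',\alpha}(f_S),\qquad g_j(S)=\lambda_{S',j}(f_S).$$

The polynomial $\sum\epsilon^{|\alpha|}y^\alpha g_\alpha+\sum\pi_j(y)g_j$ has the same Hermite data at $S'$ as $\psi(x_1+\epsilon y)$. Hence the span of these $b+e$ vectors contains $W_S$.

Finally, $\|f_S\|_{C^r}=o(\epsilon^r)$, locally uniformly in $x_1$. The vectors therefore extend continuously to $\epsilon=0$, with $g_\alpha=\partial^\alpha\psi(x_1)/\alpha!$ and $g_j=0$, and there they span $W_S$. Lemma 3 completes the proof. ∎

## 5. Conclusions

We studied the number of features that an exact kernel mapping needs in order to be continuous in its training data. The results have the following consequences:

1. Among radial kernels, the $N$-dimensional mapping of [1] is continuous precisely when the smoothness is zero, as it is for the Laplacian kernel.
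2. For Gaussian and polynomial kernels, the optimal dimension is known for every $N$ and is attained by an explicit formula. For degree $p$ and $N>p$, no reduction of the full feature space is possible.
3. For finite smoothness, the optimal dimension is linear in $N$. It is determined exactly for $N\le r+2$, and up to a factor $1+O_r(1/d)$ for larger $N$.

The lower bounds arise from nearly coincident training points and do not apply when a minimum separation is guaranteed. The mappings in Theorems 3 and 4 use a selection theorem and are not given in closed form. The exact value for $1\le r<\infty$ and $N>r+2$ remains open.

## Appendix A. Classical results used in the proofs

The *Hermite data* of $f$ at a tuple $Y$ are the values $\partial^\alpha f(y)$, where $y\in Y$ and $|\alpha|$ is less than the multiplicity of $y$.

**(A1) Kergin interpolation** ([6, 7]; see also [9, Section 3]). Let $Y$ have $n$ entries and let $f$ be of class $C^{n-1}$. There is a polynomial of degree less than $n$ with the same Hermite data at $Y$ as $f$. Its coefficients are linear combinations of the $[Y]_\alpha f$, with real weights depending only on $Y$. The statement extends to Hilbert-valued $f$ by taking inner products.

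**(A2) Michael's theorem** [13]. Let $F$ be a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space. Every continuous selection of $F$ on a closed subset extends to a continuous selection on the whole space.

**(A3) Semialgebraic dimension** [14]. Images of semialgebraic sets under semialgebraic maps are semialgebraic and have no larger dimension. If such a map has image of dimension at most $a$ and fibers of dimension at most $a'$, its domain has dimension at most $a+a'$.

**(A4) Borsuk–Ulam theorem.** A continuous odd map from the unit sphere of $\mathbb R^e$ to $\mathbb R^n$ has a zero if $n<e$.
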